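\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\vol}{vol}
\newcommand{\As}{A_{\rm s}}
\newcommand{\Bs}{B_{\rm s}}
\newcommand{\Es}{E_{\rm s}}
\newcommand{\Am}{A_{\rm m}}
\newcommand{\Bm}{B_{\rm m}}
\newcommand{\Rm}{R_{\rm m}}
\newcommand{\XD}{X^{\rm D}}
\newcommand{\R}{\mathbb{R}}

\title{Finite-Time Parameter Convergence in Model Reference Adaptive Control under Bounded Noise of Unknown Size, with a Sharp Error Bound in the Square Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
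This paper studies convergence of the gains in continuous-time model reference adaptive control (MRAC) under bounded process noise of unknown size. The state is measured and the matching equations are assumed solvable. No condition is placed on the data or on the signal-to-noise ratio. We give a deterministic adaptive law, without probing or recorded data, whose gains become constant in finite time and whose signals are bounded at every noise level. A second law adds finitely many probing pulses, with amplitudes that grow at most linearly with the noise and the reference. In the square case, where the system has as many inputs as the reference model has independent inputs, its limit matching error $F$ satisfies $FGF^\top\le\delta^2I$. Here $\delta$ is the noise level and $G$ is the Gramian of a pulse chosen by the designer, so the bound depends on neither the system nor the data. No deterministic law that is exact in a nominal noise-free run, and uses no more excitation in that run, has a better bound. This gives the exact noise threshold for a guaranteed Hurwitz limit among such laws. Outside the square case the error is still linear in $\delta$, with a system-dependent constant. Finally, if the noise has a nondegenerate independent random component, the limit is almost surely Hurwitz at every noise level.
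\end{abstract}

\section{Introduction}

An adaptive controller tunes its gains from measured signals, and noise can keep the gains from settling or make them settle at harmful values \cite{rohrs,ioannou}. Leakage and projection keep the gains bounded but need not make them converge. A dead zone can stop the adaptation, but in its standard form it is sized with a bound on the noise \cite{ioannou}. Exact estimates can be recovered if the noise is a martingale difference \cite{liu} or is uncorrelated with an exciting instrument \cite{glushchenko}. Neither property is available when the noise is only known to be bounded.

We consider such noise in continuous-time model reference adaptive control (MRAC) with unknown state and input matrices. The closest work is by Wang, Baldi and van Waarde \cite{source}, who build on their noise-free adaptive design \cite{bridging} and their offline design \cite{necessary}. Their Theorem~1 proves convergence of the gains and gives a formula for the limit matching error, provided that the noisy data satisfy an image condition. Their Theorems~2 and~3 give a Hurwitz limit and bounded signals under a further condition on the signal-to-noise ratio.

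A first question is whether these conditions are needed for convergence and boundedness. Both depend on the noise that happens to occur. Bounds under adversarial noise are known in discrete time with prior information on the parameters \cite{shahab,yu}, and for scalar systems without a parameter bound \cite{karafyllis}. A recent discrete-time input design makes the smallest singular value of the input-state data as large as desired without a noise bound, but uses such a bound to compute a controller \cite{wanglu}.

A second question is how small the limit matching error can be made. The formula in \cite{source} does not bound this error in terms of the noise. Indeed, Section~\ref{sec:ex} gives fixed, perfectly conditioned input-state data for which the error tends to infinity as the noise tends to zero. Moreover, the stability condition in \cite{source} concerns an ellipsoid that encloses the limits of one law. It does not say how much noise the best law can tolerate.

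For systems with solvable matching equations, we prove the following.
\begin{itemize}
\item One deterministic law makes the gains constant in finite time for every bounded noise and reference. It uses no probing, recorded data or noise bound. All signals are bounded, and the ultimate tracking error is at most a system-dependent multiple of the noise level (see Theorem~\ref{T1}).
\item With finitely many probing pulses, the whole matching error is at most a multiple of the noise level. In the square case the multiple is assigned by the designer and is the same for all systems (see Theorem~\ref{T2}). It is optimal among deterministic laws with the same nominal excitation budget (see Theorem~\ref{T3}).
\item In the square case we find the exact noise threshold below which such laws can guarantee a Hurwitz limit (see Theorem~\ref{T4}). For noise with a nondegenerate independent random component, no threshold is needed (see Theorem~\ref{T5}).
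\end{itemize}

These results have two costs. Solvability of the matching equations is not required in \cite[Theorem~1]{source}. Also, the laws below solve a finite-dimensional nonconvex problem at each of finitely many updates, and we make no claim of computational efficiency.

Several ingredients are borrowed. Keeping a controller until the data reject it is the idea of hysteresis switching \cite{morse} and unfalsified control \cite{safonov}. Adaptation with finitely many corrections is the subject of \cite{bondarko}, and an unknown noise bound is estimated along with the parameters in \cite{sokolov}. The gain formula \eqref{gain} combines the data parametrization of \cite{depersis,source} with a virtual reference and an instrument, as in \cite{campi}. Ellipsoids arising from energy bounds on the noise are standard \cite{slemma}. What is added here is a way to enforce a prescribed data Gramian in closed loop, in finite time and with a linear bound on the state, when both the system and the noise level are unknown.

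Section~2 states the problem, Section~3 contains the laws and their analysis, Section~4 gives two examples, and Section~5 concludes.

\emph{Notation:} We write $|\cdot|$ for the Euclidean norm of all entries of a vector, a matrix or a tuple of matrices, and $\|\cdot\|$ for the spectral norm. The supremum norm of a signal is $\|\cdot\|_\infty$, and all signals are measurable. The pseudo-inverse and the smallest singular value of $A$ are $A^\dagger$ and $\sigma_{\min}(A)$. Vertical stacking is written $[A;B]$.

\section{Problem Formulation}

Consider the system and the reference model
\begin{align}
\dot x&=\As x+\Bs u+d,\quad d=\Es w, & x(0)&=x_0,\label{sys}\\
\dot x_{\rm m}&=\Am x_{\rm m}+\Bm r, & x_{\rm m}(0)&=x_{\rm m0},\label{ref}
\end{align}
with $x,x_{\rm m}\in\R^n$, $u\in\R^m$ and $r\in\R^p$. The matrices $\As,\Bs,\Es$ are unknown. The signals $w$ and $r$ are bounded, with unknown bounds, and $x$ and $r$ are measured. The tracking error is $e=x-x_{\rm m}$.

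As in \cite{source}, $\Am$ is Hurwitz, $(\Am,\Bm)$ is controllable and $p\le m$. We take $\rank\Bm=p$. This loses nothing, because with a full-rank factorization $\Bm=B'T$ one can use $Tr$ as the reference. The \emph{square case} is $m=p$.

We call \eqref{sys} \emph{matchable} if there are $K_{\rm s},L_{\rm s}$ solving the matching equations
\begin{equation}\label{match}
\As+\Bs K_{\rm s}=\Am,\qquad \Bs L_{\rm s}=\Bm .
\end{equation}
The solution need not be unique. The controller is
\begin{equation}\label{ctrl}
u(t)=\hat K(t)x(t)+\hat L(t)\bar r(t),
\end{equation}
where $\bar r=r$ except during probing. We write $\varphi=[x;\bar r]$. The \emph{matching error} of gains $\hat K,\hat L$ is
\[
F=\begin{bmatrix}\Am-\As-\Bs\hat K&\ \Bm-\Bs\hat L\end{bmatrix}.
\]
The \emph{noise level} is
\begin{equation}\label{level}
\delta:=\sup_{t\ge0}\Big\|\int_t^{t+1}d(s)d(s)^\top ds\Big\|^{1/2}\le\|d\|_\infty .
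\end{equation}
Our upper bounds are proved along a single trajectory. They therefore also apply when the bounded signal $w$ is generated by feedback from the state.

For comparison, let $\bar X,\bar U,\bar X^{\rm D},\bar W$ contain samples of low-pass filtered versions of $x,u,\dot x,w$. Put $Z=[\bar X;\bar X^{\rm D}]$ and $\Rm=\left[\begin{smallmatrix}I&0\\ \Am&\Bm\end{smallmatrix}\right]$. Theorem~1 of \cite{source} states that, for the adaptive law given there,
\begin{equation}\label{old}
\im\Rm\subseteq\im Z\quad\Longrightarrow\quad F(t)\to\Es\bar WZ^\dagger\Rm .
\end{equation}
We address the following problem.

\begin{problem}\label{P}
Find a deterministic adaptive law such that, for every matchable system, every initial state and all bounded $r$ and $w$, the gains converge and all signals are bounded. Make the worst-case limit matching error as small as a given amount of excitation permits, and determine when the limit of $\As+\Bs\hat K(t)$ is Hurwitz.
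\end{problem}

\section{Main Results}

Section~\ref{sec:conv} proves convergence and boundedness without probing. Section~\ref{sec:err} adds probing and bounds the matching error, and Section~\ref{sec:opt} gives lower bounds. Stability of the limit is studied in Section~\ref{sec:stab} and the noise-free case in Section~\ref{sec:free}.

The design parameters are $S>0$ and $\eta\in(0,1]$, and later $\varepsilon\in(0,1]$ and a pulse $\psi$. The letter $C$ denotes positive constants that depend only on the reference model, $m$, $S$, $\varepsilon$ and $\psi$. They never depend on the system, the signals or $\eta$.

\subsection{Robust parameter convergence}\label{sec:conv}

A \emph{candidate} is a matchable system together with matching gains, that is, an element of
\[
\mathcal H=\{h=(A,B,K,L)\mid A+BK=\Am,\ BL=\Bm\}.
\]
We write $\theta(h)=[A\ \ B]$, which lies in a space of dimension $D=n(n+m)$. The \emph{nominal system} is $(\Am,[\Bm\ \ 0])$, and $h_0$ is this system with $K=0$ and $L=[I;0]$.

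Since $\int_t^{t+1}|d|\le\sqrt n\,\delta$ and $\Am$ is Hurwitz, there is $c_0>0$, depending only on $\Am$, such that
\begin{equation}\label{c0}
\Big|\int_{t_0}^te^{\Am(t-s)}d(s)\,ds\Big|\le c_0\delta\qquad\text{for all }t\ge t_0\ge0 .
\end{equation}
For a matchable system let $h_{\rm s}=(\As,\Bs,K_{\rm s},L_{\rm s})$, and define
\[
\kappa:=2^{|h_{\rm s}|/S},\qquad \Lambda:=c_0\kappa\delta .
\]
These two numbers are unknown and are used only in the analysis.

The deviation of $x$ from the reference model, restarted at $x(t_0)$ and driven by $\bar r$, is
\begin{equation}\label{y}
y_{t_0}(t):=x(t)-e^{\Am(t-t_0)}x(t_0)-\int_{t_0}^te^{\Am(t-s)}\Bm\bar r(s)\,ds .
\end{equation}
If the gains are constant on $[t_0,t)$ and have matching error $F$, then
\begin{equation}\label{yF}
y_{t_0}(t)=\int_{t_0}^te^{\Am(t-s)}\big(d(s)-F\varphi(s)\big)ds .
\end{equation}
For $\theta=[A\ \ B]$ define the residual
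\[
\rho_{t_0,t}(\theta):=\int_{t_0}^te^{\Am(t-s)}\big(\dot x(s)-Ax(s)-Bu(s)\big)ds .
\]
It is affine in $\theta$, and integration by parts expresses it without $\dot x$. By \eqref{c0}, $|\rho_{t_0,t}(\theta(h_{\rm s}))|\le c_0\delta$. If the gains of a candidate $h$ are applied on $[t_0,t)$, then $Ax+Bu=\Am x+\Bm\bar r$ there, so $\rho_{t_0,t}(\theta(h))=y_{t_0}(t)$.

The \emph{supervisor} tries candidates $h_0,h_1,\dots$ and stores one affine map $\rho_i$ for each rejected candidate. While it is switched on, a clock \emph{ticks} once per unit of time, counted from the moment of switching on. The rules are as follows.
\begin{enumerate}
\item[S1.] Put $J_0=0$. For $i\ge1$ put $J_i(h)=\max_{j<i}|\rho_j(\theta(h))|$ and let $h_i$ minimize $2^{|h|/S}J_i(h)$ over $\mathcal H$. Ties are broken by least norm and then lexicographically. The \emph{level} of $h_i$ is $\lambda_i=J_i(h_i)$, for $i\ge0$.
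\item[S2.] A \emph{trial} of $h_i$ starting at $t_0$ applies the gains of $h_i$ in \eqref{ctrl}. If $\lambda_i>0$, then $h_i$ is rejected when $|y_{t_0}(t)|$ first reaches $4\lambda_i$. If $\lambda_i=0$, it is rejected when $|y_{t_0}(t)|$ first reaches $\eta$, or at the first tick $t$ with $y_{t_0}\not\equiv0$ on $[t_0,t]$, whichever comes first.
\item[S3.] Upon rejection at time $t$, store $\rho_i=\rho_{t_0,t'}$, where $t'$ is the first maximizer of $|y_{t_0}|$ on $[t_0,t]$. Then start a trial of $h_{i+1}$.
\end{enumerate}
If the supervisor is switched off, the current trial is abandoned and nothing is stored. A new trial of the same candidate starts when it is switched on again.

The set $\mathcal H$ is unbounded, and $J_i$ may have infimum zero without having a zero. The exponential weight in S1 deals with this.

\begin{lemma}\label{L1}
The minimum in S1 is attained. If $J_i$ has no zero on $\mathcal H$, then the sublevel sets of $2^{|h|/S}J_i(h)$ are compact. For a matchable system,
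\begin{equation}\label{lam}
2^{|h_i|/S}\lambda_i\le\Lambda\qquad\text{for all }i.
\end{equation}
\end{lemma}
\begin{proof}
A zero of $J_i$ is a minimizer. If there is none, $1/J_i$ is a continuous semialgebraic function on the closed semialgebraic set $\mathcal H$. Every such function is bounded by $c(1+|h|^2)^N$ for some $c$ and $N$ \cite[Proposition~2.6.2]{bcr}. Hence $2^{|h|/S}J_i(h)\to\infty$ as $|h|\to\infty$, which gives compactness and a minimizer. Comparing $h_i$ with $h_{\rm s}$ gives \eqref{lam}.
\end{proof}

The next lemma is the key estimate. It bounds the deviation caused by all rejections together by a function that is sublinear in the size of the signals.

\begin{lemma}\label{L2}
Let the system be matchable. Suppose the closed loop is defined on an interval $\mathcal I$ starting at $0$, and that $|\varphi|\le M$ on $\mathcal I$. Then $\mathcal I$ contains finitely many rejections, of which at most $D+1$ have level zero. If the supervisor is on throughout $[t_0,t]\subseteq\mathcal I$, then
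\begin{equation}\label{dev}
|y_{t_0}(t)|\le C\big(\eta+\Lambda+\sqrt{\Lambda M}\big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Level zero:}
Let $\mathcal Z_i$ be the set of common zeros of $\rho_0,\dots,\rho_{i-1}$. It is an affine subspace or is empty. If $h_i$ is rejected and $\lambda_i=0$, then $\theta(h_i)\in\mathcal Z_i\setminus\mathcal Z_{i+1}$. The dimension drops each time, so this happens at most $D+1$ times.

\emph{Positive levels:}
For integers $k\ge0$ and $l$, let group $(k,l)$ consist of the indices $i$ rejected in $\mathcal I$ with
\[
k\le|h_i|/S<k+1,\qquad 2^l\le\lambda_i<2^{l+1}.
\]
Take members $i_1<\dots<i_N$ of one group, and write $\theta_j=\theta(h_{i_j})$ and $g_j=\rho_{i_j}$. By S1--S3,
\begin{equation}\label{sep}
|g_j(\theta_j)|\ge4\cdot2^l,\qquad |g_{j'}(\theta_j)|<2\cdot2^l\quad(j'<j).
\end{equation}
During the trials of these candidates, $|u|\le S(k+1)M$. Hence every $g_j$ is Lipschitz with constant $\ell=C(k+1)M$, and we may assume $M>0$. Consider the decreasing convex sets
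\[
\mathcal K_j=\big\{\theta\ \big|\ |\theta|\le S(k+1)+1,\ \ |g_{j'}(\theta)|\le3\cdot2^l\ \text{for all }j'<j\big\}.
\]
By \eqref{sep}, $\mathcal K_j$ contains the ball of radius $\min\{1,2^l/\ell\}$ around $\theta_j$.

For $j<N$, the set $\frac78\theta_j+\frac18\mathcal K_{j+1}$ lies in $\mathcal K_j$ by convexity. On this set $|g_j|\ge(\frac{28}8-\frac38)2^l>3\cdot2^l$, so it is disjoint from $\mathcal K_{j+1}$. Therefore $\vol\mathcal K_j\ge(1+8^{-D})\vol\mathcal K_{j+1}$. Comparing $\mathcal K_1$ with $\mathcal K_N$ gives
\[
(1+8^{-D})^{N-1}\le\big[(S(k+1)+1)\max\{1,\ell2^{-l}\}\big]^D .
\]
We take logarithms and use $\log z\le2\sqrt z$. It follows that group $(k,l)$ has at most
\begin{equation}\label{count}
C(k+1)\big(1+\sqrt{M2^{-l}}\big)
\end{equation}
members. By \eqref{lam}, the group is empty unless $2^{l}\le2^{-k}\Lambda$. Summing geometric series,
\begin{equation}\label{sum}
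\sum_{i\text{ rejected in }\mathcal I}\lambda_i
\le C\sum_{k\ge0}(k+1)\sum_{l:\,2^l\le2^{-k}\Lambda}\big(2^l+\sqrt{M2^l}\big)
\le C\big(\Lambda+\sqrt{\Lambda M}\big).
\end{equation}

\emph{Finiteness:}
Suppose $\lambda_{i_0}>0$, so that $J_{i_0}$ has no zero on $\mathcal H$. For $i\ge i_0$ we have $J_i\ge J_{i_0}$. By Lemma~\ref{L1}, all these $h_i$ lie in one compact set, on which $J_{i_0}$ has a positive lower bound. Thus $|h_i|$ is bounded and $\lambda_i$ stays in a compact subset of $(0,\infty)$. Only finitely many groups are nonempty, and each is finite by \eqref{count}.

\emph{Deviation:}
Definition \eqref{y} gives
\begin{equation}\label{cocycle}
y_{t_0}(t)=e^{\Am(t-t_1)}y_{t_0}(t_1)+y_{t_1}(t),\qquad t_0\le t_1\le t .
\end{equation}
First let a trial start at $t_0$, and split $[t_0,t]$ at the rejection times. By S2, each trial contributes at most $C\lambda_i$ if $\lambda_i>0$, and at most $C\eta$ otherwise. All trials but the last are rejected, and the last has $\lambda_i\le\Lambda$. So \eqref{dev} follows from \eqref{sum} and the count at level zero. If $t_0$ lies inside a trial that started at $t_0'$, use $y_{t_0}(t)=y_{t_0'}(t)-e^{\Am(t-t_0)}y_{t_0'}(t_0)$.
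\end{proof}

This solves the first part of Problem~\ref{P} with the controller structure of \cite{source}.

\begin{theorem}\label{T1}
Let the system be matchable, and let the supervisor be always on, with $\bar r=r$. For all initial states and all bounded $r$ and $w$, there is $t_*<\infty$ such that the gains are constant on $[t_*,\infty)$. The input is bounded, and
\begin{equation}\label{T1b}
\|x\|_\infty\le C\big(|x_0|+\|r\|_\infty+\eta+\kappa\delta\big),\qquad
\limsup_{t\to\infty}|e(t)|\le4c_0\kappa\delta .
\end{equation}
The limit matching error satisfies
\begin{equation}\label{T1F}
\Big|\int_{t_*}^te^{\Am(t-s)}F\varphi(s)\,ds\Big|\le5c_0\kappa\delta\qquad\text{for all }t\ge t_* .
\end{equation}
\end{theorem}
\begin{proof}
Every trial has positive length. The closed loop is thus defined on $[0,T)$, where $T$ is the accumulation point of the rejection times, or $T=\infty$ if there is none. For $t<T$ the number $M(t)=\sup_{[0,t]}|\varphi|$ is finite. By \eqref{y} and \eqref{dev},
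\[
M(t)\le C\big(|x_0|+\|r\|_\infty+\eta+\Lambda\big)+C\sqrt{\Lambda M(t)} .
\]
The last term is at most $\frac12M(t)+\frac12C^2\Lambda$, which proves the state bound on $[0,T)$. By Lemma~\ref{L2} there are finitely many rejections. Hence $T=\infty$, the input is bounded, and there is a last trial, of some $h_i$, starting at some $t_*$.

As $h_i$ is never rejected, $|y_{t_*}|\le4\lambda_i\le4\Lambda$. This also holds for $\lambda_i=0$, because the tick rule then gives $y_{t_*}\equiv0$. The tracking bound follows from $e(t)=e^{\Am(t-t_*)}e(t_*)+y_{t_*}(t)$. Finally, \eqref{T1F} follows from \eqref{yF} and \eqref{c0}.
\end{proof}

\begin{remark}
Recorded data can be used if available. Let $J_0(h)=\|\bar X^{\rm D}-A\bar X-B\bar U\|$, include this term in the maximum defining $J_i$, and select $h_0$ by S1. The proofs are unchanged, with $\Lambda=\kappa\max\{c_0\delta,\|\Es\bar W\|\}$ in place of $c_0\kappa\delta$. For the last candidate put $\tilde\theta=\theta(h_i)-\theta(h_{\rm s})$. Then $\|\tilde\theta[\bar X;\bar U]\|\le2\Lambda$ and $F=\tilde\theta\left[\begin{smallmatrix}I&0\\ \hat K&\hat L\end{smallmatrix}\right]$. Hence $\|F\|\le2\Lambda\|\Phi\|$ whenever $[\bar X;\bar U]\Phi=\left[\begin{smallmatrix}I&0\\ \hat K&\hat L\end{smallmatrix}\right]$.
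\end{remark}

\subsection{Matching error}\label{sec:err}

Inequality \eqref{T1F} controls $F$ only along the signals that occur. To control all of $F$, we let the supervisor track a designed trajectory of the reference model. This takes the place of the offline experiment in \cite{source}.

A \emph{pulse} is a Lipschitz function $\psi=[\psi_x;\psi_r]:[0,1]\to\R^{n+p}$ with
\[
\dot\psi_x=\Am\psi_x+\Bm\psi_r,\qquad\psi(0)=\psi(1)=0,\qquad G:=\int_0^1\psi\psi^\top ds>0 .
\]
Pulses exist, because the system with state $\psi$ and input $\dot\psi_r$ is controllable. It can therefore be steered from $0$ through a basis of $\R^{n+p}$ and back. Nonzero multiples of a pulse are pulses.

For a \emph{period} $[\tau,\tau+1]$ define
\[
\begin{bmatrix}X\\U\\W\end{bmatrix}=\int_0^1\begin{bmatrix}x\\u\\d\end{bmatrix}\!(\tau+s)\,\psi(s)^\top ds,\qquad
\XD=-\int_0^1x(\tau+s)\dot\psi(s)^\top ds,
\]
\[
H=\begin{bmatrix}X\\ \Bm^\dagger(\XD-\Am X)\end{bmatrix},\qquad \bar H=G^{-1/2}HG^{-1/2}.
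\]
All these matrices except $W$ are measured. Integration by parts gives
\begin{equation}\label{data}
\XD=\As X+\Bs U+W .
\end{equation}
The matrix $H$ is a bounded linear function of $x(\tau+\cdot)$ in the supremum norm, and $H=G$ when $x(\tau+\cdot)=\psi_x$. So there is a known $c_1>0$ such that, for every real $a$,
\begin{equation}\label{c1}
\|\bar H-aI\|\le c_1\max_{0\le s\le1}|x(\tau+s)-a\psi_x(s)| .
\end{equation}
Put $\gamma=\frac15\min\{1,\varepsilon/c_1\}$.

The \emph{probing law} has two modes. It starts in test mode with a counter $\nu=0$.

\smallskip
\emph{Test mode.} The supervisor is on, and its ticks divide time into periods. At the start $\tau$ of a period, with $\lambda_i$ the current level, set
\[
b=\max\{2^\nu,\lambda_i/\gamma\},\qquad a=(1+\varepsilon)b,\qquad \bar r(\tau+s)=a\psi_r(s).
\]
The period $[0,1]$ is an exception: there $a=b=1$. A period \emph{passes} if
\begin{equation}\label{pass}
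\text{no rejection occurs in }(\tau,\tau+1],\qquad|x(\tau+1)|\le b,\qquad\sigma_{\min}(\bar H)\ge b .
\end{equation}
If it passes, the law enters run mode at $\tau+1$. Otherwise the next period begins.

\smallskip
\emph{Run mode.} The supervisor is off, $\bar r=r$, and the gains are
\begin{equation}\label{gain}
\begin{bmatrix}\hat K&\hat L\end{bmatrix}=UH^{-1},
\end{equation}
computed from the period that passed. If $|y_{\tau+1}(t)|$ reaches the number $b$ of that period, the law increases $\nu$ by one and returns to test mode.

\smallskip
Let $P=\Bm\Bm^\dagger$ be the orthogonal projector onto $\im\Bm$.

\begin{lemma}\label{L3}
Let the system be matchable. After a period that passes, the gains \eqref{gain} satisfy
\begin{equation}\label{Fform}
F=\big(W-(I-P)(\XD-\Am X)\big)H^{-1},\qquad
\|PFG^{1/2}\|\le\frac\delta b,\qquad\|F\|\le\frac{C\Lambda}b .
\end{equation}
\end{lemma}
\begin{proof}
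The top block of $H$ is $X$, and $[\Am\ \ \Bm]H=\Am X+P(\XD-\Am X)$. By \eqref{data} and \eqref{gain},
\[
FH=[\Am\ \ \Bm]H-\As X-\Bs U=W-(I-P)(\XD-\Am X).
\]
This is the stated formula. The Gram matrix of $[d(\tau+\cdot);\psi]$ is positive semidefinite, so its Schur complement gives
\[
WG^{-1}W^\top\le\int_\tau^{\tau+1}dd^\top ds\le\delta^2I .
\]
Since $PFG^{1/2}=PWG^{-1/2}\bar H^{-1}$, the first inequality follows from \eqref{pass}.

A single trial covers the period and survives the tick $\tau+1$. Its deviation $y$ thus satisfies $|y|\le4\lambda_i\le4\Lambda$ on the period. From $\dot x-\Am x=\Bm\bar r+\dot y-\Am y$ we get
\[
(I-P)(\XD-\Am X)=-(I-P)\int_0^1\big(y(\tau+s)\dot\psi(s)^\top+\Am y(\tau+s)\psi(s)^\top\big)ds .
\]
This matrix has norm at most $C\Lambda$. Together with $\|W\|\le C\delta$ and $\|H^{-1}\|\le C/b$, this proves the second inequality.
\end{proof}

We can now state the main result.

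\begin{theorem}\label{T2}
Let the system be matchable. For all initial states and all bounded $r$ and $w$, the probing law has the following properties.
\begin{itemize}
\item[a)] After a finite time it stays in run mode, so the gains are constant and $\bar r=r$. The input is bounded, every pulse amplitude satisfies $a\le C(1+\|r\|_\infty+\kappa\delta)$, and
\[
\|x\|_\infty\le C\big(1+|x_0|+\|r\|_\infty+\kappa\delta\big),\qquad
\limsup_{t\to\infty}|e(t)|\le C(1+\|r\|_\infty)\kappa\delta .
\]
\item[b)] The limit matching error satisfies $\|PFG^{1/2}\|\le\delta$ and $\|F\|\le C\kappa\delta$.
\item[c)] Suppose $\im\Bs=\im\Bm$, which is automatic if $p=\min\{m,n\}$. Then, with $W$ and $H$ from the last period,
\begin{equation}\label{main}
F=PWH^{-1},\qquad FGF^\top\le\delta^2I .
\end{equation}
\item[d)] If $x_0=0$, $r=0$ and $\kappa\delta\le1/C$, then every amplitude satisfies $a\le1+\varepsilon$. Moreover, $x$ stays within $C(\eta+\sqrt{\kappa\delta})$ of the response of the reference model to $\bar r$ from rest.
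\end{itemize}
\end{theorem}
\begin{proof}
Each run phase is preceded by a full period, so mode changes cannot accumulate. The closed loop is defined on $[0,T)$, with $T$ as in the proof of Theorem~\ref{T1}.

\emph{Step 1: run phases.}
In a run phase $|y_{\tau+1}|\le b$ and $|x(\tau+1)|\le b$. Hence \eqref{y} gives
\begin{equation}\label{runx}
|\varphi|\le C(b+\|r\|_\infty).
\end{equation}
Inserting this and Lemma~\ref{L3} into \eqref{yF}, we obtain
\begin{equation}\label{runy}
|y_{\tau+1}|\le c_0\delta+C\|F\|(b+\|r\|_\infty)\le C\Lambda\big(1+\|r\|_\infty/b\big).
\end{equation}
The phase can end only if the right side is at least $b$. This requires $b\le b_1:=C(\Lambda+\sqrt{\Lambda\|r\|_\infty})$. As $b\ge2^\nu$, the counter increases only while $2^\nu\le b_1$. There are thus finitely many returns to test mode, and in every period
\[
b\le\bar b:=\max\{1,2b_1,\Lambda/\gamma\}\le C(1+\|r\|_\infty+\Lambda).
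\]

\emph{Step 2: state bound.}
By \eqref{runx}, each test phase starts at a time $t_0$ with $|x(t_0)|\le|x_0|+C(\bar b+\|r\|_\infty)$. On each of its periods define $z(\tau+s)=x(\tau+s)-a\psi_x(s)$. The train of pulses is a trajectory of the reference model with input $\bar r$, and it vanishes at $t_0$. Hence $z(t_0)=x(t_0)$, and for $t_1\le t$ in the phase,
\begin{equation}\label{z}
z(t)=e^{\Am(t-t_1)}z(t_1)+y_{t_1}(t).
\end{equation}
Let $M(t)=\sup_{[0,t]}|\varphi|$. We combine \eqref{z} for $t_1=t_0$ with \eqref{dev} and \eqref{runx}:
\[
M(t)\le C\big(1+|x_0|+\|r\|_\infty+\Lambda\big)+C\sqrt{\Lambda M(t)} .
\]
Absorbing the square root proves the state bound. By Lemma~\ref{L2} there are finitely many rejections, and $T=\infty$.

\emph{Step 3: every test phase ends.}
Suppose that one does not. It has a last trial, of some $h_i$, starting at some $t_1$, and $|y_{t_1}|\le4\lambda_i$ from then on. All later periods have the same $b\ge\lambda_i/\gamma$. By \eqref{z}, eventually $|z|\le5\gamma b$. For a sufficiently late period we therefore have $|x(\tau+1)|=|z(\tau+1)|\le b$, and \eqref{c1} gives
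\[
\sigma_{\min}(\bar H)\ge(1+\varepsilon)b-5c_1\gamma b\ge b .
\]
That period passes, which is a contradiction.

\emph{Step 4: conclusion.}
By Steps 1 and 3, some run phase lasts forever. Only finitely many gains are used, so $u$ is bounded. In the last run phase $e-y_{\tau+1}\to0$, so \eqref{runy} gives the tracking bound. This proves a). Part b) is Lemma~\ref{L3} with $b\ge1$.

By \eqref{match}, $F=\Bs[K_{\rm s}-\hat K\ \ L_{\rm s}-\hat L]$ and $\im\Bm\subseteq\im\Bs$. If $p=\min\{m,n\}$, then $\rank\Bs\le p$ and the two images coincide. Whenever they coincide, $F=PF$. So \eqref{Fform} gives c).

In d), small $\Lambda$ gives $2b_1\le1$ and $\Lambda\le\gamma$. Then $b=1$ always, the law never returns to test mode, and $M(t)\le C$. By \eqref{dev} and \eqref{z}, $|z|\le C(\eta+\sqrt\Lambda)$ in the test phase. By \eqref{y} and \eqref{runy}, the same kind of bound holds for $|x|$ in the run phase, where the response of the reference model is zero.
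\end{proof}

\begin{remark}
Like \eqref{old}, formula \eqref{main} expresses the limit error in terms of the noise. The difference is that the law enforces both the invertibility of $H$ and the bound on its inverse. Inequality \eqref{main} holds however unstable the system is, however poorly conditioned $\Bs$ is, and however large the noise is. The law knows none of these quantities.
\end{remark}

\subsection{Optimality}\label{sec:opt}

A larger pulse gives a smaller error in \eqref{main}, so laws must be compared at equal excitation.

By a \emph{deterministic law} we mean any rule that computes $u(t)$, $\hat K(t)$ and $\hat L(t)$ from $x$ and $r$ on $[0,t]$. We require a unique global closed-loop solution for every matchable system and every noise $d=f(t,x)$, with $f$ bounded, measurable in $t$ and Lipschitz in $x$. The input need not have the form \eqref{ctrl}, so preliminary experiments and permanent probing are allowed.

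\begin{definition}
The \emph{nominal run} of a law is its trajectory on the nominal system with $x_0=0$, $r=0$ and $d=0$. Let $u_1$ consist of the first $p$ entries of $u$. The law has \emph{budget $G$} if, in the nominal run, $x$ and $u$ are bounded, the gains converge to a solution of the matching equations, and
\[
\int_t^{t+1}\begin{bmatrix}x\\u_1\end{bmatrix}\begin{bmatrix}x\\u_1\end{bmatrix}^{\!\top}ds\le G\qquad\text{for all }t\ge0 .
\]
\end{definition}

No restriction is placed on the excitation in any other run. The probing law has budget $G$. Indeed, in its nominal run $h_0$ is never rejected and $[x;u_1]=\psi$ on $[0,1]$. The first period passes with $F=0$, and all signals vanish afterwards. Theorem~\ref{T2}\,d) shows that for other systems and small noise the state follows nearly the same pulses.

\begin{theorem}\label{T3}
Consider a deterministic law with budget $G$. Let $F=[F_1\ \ F_2]\in\R^{n\times(n+p)}$ satisfy $PF=F$ and $\rank(\Bm-F_2)=p$. Then there are a matchable system and a bounded noise of level $\delta\le\|FG^{1/2}\|$ for which, with $x_0=0$ and $r=0$, the limit matching error is exactly $F$.

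Consequently, for $\bar\delta>0$, the closure of the set of limit errors over all matchable systems and all noises with $\delta\le\bar\delta$ contains
\[
\mathcal E(\bar\delta)=\{F\mid PF=F,\ FGF^\top\le\bar\delta^2I\}.
\]
If $p=\min\{m,n\}$, then for the probing law this closure equals $\mathcal E(\bar\delta)$.
\end{theorem}
\begin{proof}
Let $(x,u)$ be the nominal run, and choose
\[
\As=\Am-F_1,\qquad\Bs=[\Bm-F_2\ \ \ 0],\qquad d(t)=F[x(t);u_1(t)].
\]
Then $\im\Bs=\im\Bm\supseteq\im F_1$, so the system is matchable. The noise is bounded, and the budget gives $\int_t^{t+1}dd^\top\le FGF^\top$. Also $\As x+\Bs u+d=\Am x+\Bm u_1=\dot x$. By uniqueness, the law produces the same trajectory and the same gains as in the nominal run. Since $\Bm$ has full column rank, the first $p$ rows of $[\hat K\ \ \hat L]$ tend to $[0\ \ I]$. The limit matching error of the chosen system is therefore $F$.

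The rank condition excludes only a proper algebraic subset of the linear space $\{F\mid PF=F\}$. In that space $\mathcal E(\bar\delta)$ is a convex body, which gives the inclusion. The equality follows from \eqref{main}.
\end{proof}

If $p<\min\{m,n\}$, the bound on $\|F\|$ in Theorem~\ref{T2} depends on the system through $\kappa$. Some such dependence is unavoidable for any law with a state bound like that in Theorem~\ref{T2}\,a). We do not claim that the exponential form of $\kappa$ is optimal.

\begin{proposition}\label{Pr}
Let $p<\min\{m,n\}$, $x_0=0$ and $r=0$. Consider a deterministic law for which there is $R>0$ with the following property: on the nominal system, for every noise with $\|d\|_\infty\le1$, the gains converge, $u$ is bounded and $\|x\|_\infty\le R$. Then there are matchable systems and noises with arbitrarily small $\|d\|_\infty$ for which the limit error satisfies $\|F\|\ge1/(2R)$.
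\end{proposition}
\begin{proof}
Take a unit vector $v\perp\im\Bm$. Run the law on the nominal system with $d=v\operatorname{sat}(v^\top x/R)$, where $\operatorname{sat}$ clips to $[-1,1]$. Then $\|d\|_\infty\le1$, so $\|x\|_\infty\le R$ and the clipping is inactive.

Let $u'$ be entry $p+1$ of $u$, and let $k'$ be row $p+1$ of the limit of $\hat K$. For $\beta\neq0$, the same trajectory and gains arise from the matchable system and noise
\[
\As=\Am+vv^\top/R,\qquad\Bs=[\Bm\ \ \beta v\ \ 0],\qquad d=-\beta vu' .
\]
The first block of its limit error satisfies $v^\top F_1v=-1/R-\beta k'v$. Now let $\beta\to0$.
\end{proof}

\subsection{Stability analysis}\label{sec:stab}

Theorems~\ref{T1} and~\ref{T2} give bounded signals at every noise level. The limit matrix $\Am-F_1$ can still fail to be Hurwitz, because the noise can hide an unstable mode. Define
\[
\delta_\star:=\inf\big\{\|FG^{1/2}\|\ \big|\ F=[F_1\ \ F_2],\ PF=F,\ \Am-F_1\text{ is not Hurwitz}\big\}>0 .
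\]
Let the columns of $Q$ be an orthonormal basis of $\im\Bm$. Then $\delta_\star$ is the real stability radius of $\Am$ under perturbations $Q\Delta G^{-1/2}[I;0]$, for which a formula is given in \cite{qiu}. It depends only on the reference model and the pulse, and it scales linearly with the pulse.

\begin{theorem}\label{T4}
Let $p=\min\{m,n\}$ and $\bar\delta>0$. The following statements are equivalent.
\begin{itemize}
\item[a)] Some deterministic law with budget $G$ makes $\As+\Bs\hat K(t)$ converge to a Hurwitz matrix for all matchable systems, initial states, bounded references and bounded noises with $\delta<\bar\delta$.
\item[b)] The probing law does so.
\item[c)] $\bar\delta\le\delta_\star$.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{T2}\,c), statement c) implies b). Statement b) implies a) because the probing law has budget $G$.

Suppose that c) fails. Choose $F=PF$ with $\|FG^{1/2}\|<\bar\delta$ such that $\Am-F_1$ is not Hurwitz. The matrix $\Bm-F_2-s\Bm=\Bm((1-s)I-\Bm^\dagger F_2)$ has rank $p$ for all but finitely many $s$. Replacing $F_2$ by $F_2+s\Bm$ with a suitable small $s$ keeps the strict inequality and leaves $F_1$ unchanged. Theorem~\ref{T3} then shows that a) fails.
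\end{proof}

For general $p$, Theorem~\ref{T2}\,b) gives a Hurwitz limit whenever $\kappa\delta\le1/C$.

Hiding an unstable mode requires a finely tuned noise, and an arbitrarily small random component prevents it. Generic stability of limit systems was studied for noise-free universal controllers in \cite{townley}. Call a random signal $\tilde d$ \emph{nondegenerate} if:
\begin{itemize}
\item it is uniformly bounded, and its pieces on the intervals $[k,k+1)$ are independent and identically distributed;
\item $\int_0^1e^{-\mu s}\zeta^*\tilde d(s)\,ds$ is not almost surely constant, for any $\zeta\in\mathbb C^n\setminus\{0\}$ and any $\mu\in\mathbb C$ with $\operatorname{Re}\mu\ge0$.
\end{itemize}
An example is $\tilde d(k+s)=e^{-s}\xi_k$ for $s\in[0,1)$, where the $\xi_k$ are independent and uniform on a small ball in $\R^n$.

\begin{theorem}\label{T5}
Let the system be matchable. Let $x_0$, the bounded reference $r$ and the bounded signal $d_0$ be deterministic, and let $d=d_0+\tilde d$ with $\tilde d$ nondegenerate. Under the law of Theorem~\ref{T1} or Theorem~\ref{T2}, the limit of $\As+\Bs\hat K(t)$ is almost surely Hurwitz.
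\end{theorem}
\begin{proof}
On every sample path $x$ is bounded, and from some integer time on the gains are constant and $\bar r=r$. Fix an integer $j$ and condition on the noise before $j$. This determines $x(j)$ and the gains at $j$. Suppose that $A_c=\As+\Bs\hat K(j)$ is not Hurwitz. By a union over $j$, it suffices to show that the system with these frozen gains and $\bar r=r$ has a bounded trajectory with conditional probability $\pi=0$.

Take $\zeta\neq0$ with $\zeta^*A_c=\mu\zeta^*$ and $\operatorname{Re}\mu\ge0$. Let $x'$ and $x''$ be trajectories of the frozen system from $x(j)$, under independent copies of $\tilde d$. Then $q_k=\zeta^*(x'(k)-x''(k))$ satisfies $q_{k+1}=e^\mu q_k+\omega_k$ for $k\ge j$. The $\omega_k$ are independent, identically distributed, symmetric and not almost surely zero. Moreover,
\[
|q_{k+1}|^2\ge|q_k|^2+|\omega_k|^2+2\operatorname{Re}\big(\overline{e^\mu q_k}\,\omega_k\big).
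\]
Choose $c>0$ with $p_0=\mathbb P(|\omega_k|\ge c)>0$. By symmetry, given the past, $|q_k|^2$ increases by at least $c^2$ with probability at least $p_0/2$. Almost surely there are arbitrarily long runs of such steps, so $q_k$ is unbounded. The probability $\pi^2$ that $x'$ and $x''$ are both bounded is therefore zero.
\end{proof}

\subsection{Noise-free setting}\label{sec:free}

Without noise the matching equations are solved exactly, and no image condition has to be assumed.

\begin{corollary}
Let the system be matchable and $d=0$. For all initial states and bounded references, the probing law reaches a solution of \eqref{match} in finite time, after at most $D+1$ rejections. Under the law of Theorem~\ref{T1}, which does not probe, $|e(t)-e^{\Am t}e(0)|\le C\eta$ for all $t$. Under both laws, $e(t)\to0$ exponentially.
\end{corollary}
\begin{proof}
Here $\Lambda=0$, so all levels are zero by \eqref{lam}. The first two claims follow from Theorem~\ref{T2} and Lemma~\ref{L2}. After the last change of gains the deviation $y$ vanishes, so $\dot e=\Am e$.
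\end{proof}

\section{Examples}\label{sec:ex}

\emph{The error in \eqref{old} is not controlled by the noise.} Let
\[
\As=\Am=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad\Bs=\Bm=\begin{bmatrix}0\\1\end{bmatrix},\qquad\Es=I .
\]
For $\sigma\in(0,1)$, consider four recorded samples with
\[
\begin{bmatrix}\bar X\\ \bar U\end{bmatrix}=\begin{bmatrix}I_3&0\end{bmatrix},\qquad
\bar W=\begin{bmatrix}\sigma&0&0&\sigma^3\\0&0&0&\sigma\end{bmatrix}.
\]
These data can occur. From rest, the filtered signals of \cite{source} obey
\[
\dot x^{\rm f}=\As x^{\rm f}+\Bs u^{\rm f}+w^{\rm f},\qquad
\dot u^{\rm f}=-\rho_{\rm f}u^{\rm f}+u,\qquad
\dot w^{\rm f}=-\rho_{\rm f}w^{\rm f}+w,
\]
with a filter constant $\rho_{\rm f}>0$. At fixed sampling times, a piecewise constant $w$ with $\|w\|_\infty=O(\sigma)$ produces $\bar W$. The pair $(x^{\rm f},u^{\rm f})$ is controllable from $u$, so an input that is bounded uniformly in $\sigma$ produces $\bar X$ and $\bar U$. If the online phase starts from rest with $r=w=0$, it adds only zero samples. We find
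\[
Z=\begin{bmatrix}1&0&0&0\\0&1&0&0\\ \sigma&1&0&\sigma^3\\-1&-1&1&\sigma\end{bmatrix},\qquad
Z^{-1}\Rm=\begin{bmatrix}1&0&0\\0&1&0\\ \sigma^{-1}&0&1\\-\sigma^{-2}&0&0\end{bmatrix}.
\]
The image condition holds, and \eqref{old} gives
\[
F=\begin{bmatrix}0&0&0\\-\sigma^{-1}&0&0\end{bmatrix}.
\]
Thus noise of order $\sigma$ causes an error of size $1/\sigma$. The limit matrix has determinant $1-1/\sigma<0$, so it is unstable. For the same system, the probing law gives $\|FG^{1/2}\|\le\|w\|_\infty$ under every bounded noise.

\smallskip
\emph{An explicit threshold.} Let $n=m=p=1$, $\Am=-1$ and $\Bm=1$. Take $\psi_x(s)=R\sin^2(\pi s)$ and $\psi_r=\dot\psi_x+\psi_x$, with $R>0$. Then \eqref{main} reads
\[
\tfrac38(F_1+F_2)^2+\tfrac{\pi^2}2F_2^2\le\delta^2/R^2
\]
for every $\As$ and every $\Bs\neq0$, of either sign. The limit fails to be Hurwitz exactly when $F_1\le-1$. Minimizing the left side over that half-plane gives
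\[
\delta_\star=R\big(\tfrac83+\tfrac2{\pi^2}\big)^{-1/2}\approx0.59\,R .
\]

\section{Conclusion}

For matchable systems with measured state and bounded noise, convergence of the gains and boundedness of the signals require no condition on the data or on the signal-to-noise ratio. Finitely many probing pulses make the limit matching error linear in the noise level. When $p=\min\{m,n\}$, the resulting error bound and stability threshold do not depend on the system, and both are optimal among deterministic laws with the same nominal budget. It remains open to find the best dependence on the system when $p<\min\{m,n\}$, and to obtain these guarantees with efficiently computable updates and with constants polynomial in the dimension.

\end{document}
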